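# Adaptive rare event simulation in Gaussian spaces of any dimension: consistency, worst-case rates and fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive parallel one-path (POP) method estimates a small probability $\mathbb P(V(X)\le\bar a)$, with $X$ Gaussian, from one Markov chain of length $N$ per level. Agarwal, De Marco, Gobet and Liu proved its consistency by assuming deviation bounds for these chains. We remove those assumptions, in finite and infinite dimension, for every measurable score $V$ whose law has no atom above $\bar a$ and for shaking parameters bounded by some $\bar\rho<1$. Each chain starts either from a common point of the rare set (any point in finite dimension, almost any in infinite dimension) or from a uniformly chosen survivor of the previous chain. In probability, the error is at most of order $N^{-1/2}$ if $\bar\rho<1/\sqrt2$, and $N^{-(1-\bar\rho^2)}e^{O(\sqrt{\log N})}$ otherwise. For quantile order $p<1/2$, one-dimensional examples show that the second rate is sharp in the worst case, up to the constant in the exponential. If $\bar\rho<1/\sqrt2$, or under a negative moment condition on the acceptance probability, we prove a central limit theorem with the same variance as for ideally placed levels.

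**Key words:** Rare event, splitting, Markov chains, hypercontractivity, central limit theorem

**AMS subject classifications:** 65C05, 65C40, 60G15, 60F05

## 1 Introduction

Stress tests and capital requirements depend on losses that crude Monte Carlo simulation almost never produces. Splitting methods reach such losses through nested events, and their adaptive versions learn these events during the simulation. The Markov chains involved then live on random sets of unknown shape, where ergodicity conditions are hard to check. This paper analyses the adaptive POP method of [ADGL17] without assuming such conditions.

### 1.1 Rare Events in Gaussian Models

Hedging losses, portfolio defaults and prices under fractional volatility can all be modelled as functionals of an isonormal Gaussian process [ADGL17, Section 3]. These functionals may be discontinuous and may depend on infinitely many coordinates. A useful error bound should therefore require no smoothness and should survive refinement of the time grid.

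### 1.2 Convergence Results in Literature

The POP method is due to Gobet and Liu [GL15]. The closest work to ours is [ADGL17]. Its Theorem 9 shows that the adaptive estimator converges in probability, without a rate, under three assumptions. The score must have a density that is positive and continuous at the ideal levels. The empirical quantiles and the empirical means of the chains must each satisfy locally uniform deviation bounds. These bounds are motivated by Theorem 8 there, which needs finite dimension and an acceptance probability bounded from below. Convergence of the chains in infinite dimension is left open, and the effect of dimension is studied numerically in [ADGL18].

For adaptive splitting with a large population of particles [AB01], Cérou and Guyader [CG16] proved that adaptivity leaves the asymptotic variance unchanged. They work in $\mathbb R^d$, with a Lipschitz score and regularity conditions on its level surfaces. Their limit theorem does not involve the long-time behaviour of a chain. Long chains with prescribed intermediate targets are analysed in [DC22] under uniform ergodicity, and in [LCV26] under a spectral gap.

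The Gaussian shaker is also known as the preconditioned Crank–Nicolson proposal. Dimension-free spectral gaps are known for certain locally Lipschitz potentials [HSV14], for restrictions to large balls [RS18], and for locally bounded quasiconvex potentials [KR26]. These results do not cover conditioning on an arbitrary measurable set.

### 1.3 Our Contributions

We assume that the law of the score has no atom above the target level and that the shaking parameters are bounded by $\bar\rho<1$. We use either initialization described in the abstract.

- Theorem 2 proves consistency with an explicit rate in any dimension. With restarts from survivors, the bound is non-asymptotic and depends on the model only through a lower bound on the rare event probability.
- Theorem 3 is a central limit theorem. It needs no further hypothesis when $\bar\rho<1/\sqrt2$. For larger $\bar\rho$, a negative moment of the acceptance probability suffices.
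- Theorem 4 shows, for $p<1/2$, that neither the exponent nor the threshold $1/\sqrt2$ can be improved. It also shows that restarting from the sample of lowest score can be inconsistent above this threshold.

Several tools are borrowed. Transitions between sets are bounded from below by Borell's inequality [Bor82], as in [MOS13]. Polynomial decay follows from Nash's argument, as in [Lig91, ALPW22]. To separate a starting point from a level that depends on it, we combine Miclo's entropy dissipation estimate [Mic97] with the principle that a choice carrying little information causes little bias [RZ16]. The martingale approximation is classical [KV86], and the lower bounds use Le Cam's two-point method.

### 1.4 Organization

Section 2 states the results, Section 3 applies them to financial models, and Section 4 concludes. All proofs of the theorems are in Appendix A.

## 2 Main Results

After choosing an orthonormal basis, we identify the isonormal process with its coordinates in $E=\mathbb R^d$, where $d\in\{1,2,\dots,\infty\}$. Its law is the standard Gaussian product measure $\gamma$.

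### 2.1 Splitting and Level Sets

Let $V:E\to\mathbb R$ be measurable; this is $\varphi\circ\Psi_Z$ in [ADGL17]. For $s\in(-\infty,\infty]$, put
$$A(s)=\{V\le s\},\qquad F(s)=\gamma(A(s)).$$
The rare set is $A=A(\bar a)$ and its probability is $\alpha=F(\bar a)\in(0,1)$. We fix a lower bound $\alpha_0\in(0,\alpha]$ and write $\pi_s=\gamma(\cdot\mid A(s))$ for $s\ge\bar a$.

**Assumption 1.** *The law of $V$ under $\gamma$ has no atom in $(\bar a,\infty)$.*

Equivalently, the restriction of $F$ to $[\bar a,\infty]$ is continuous.

### 2.2 Gaussian Shaking with Rejection

Fix $\bar\rho\in(0,1)$ and parameters $\rho_i\in[-\bar\rho,\bar\rho]$. From $x$, the shaker proposes $(\rho_ix_i+\sqrt{1-\rho_i^2}\,X_i')_i$, with $X'\sim\gamma$. Its kernel $T$ is $\gamma$-reversible. Rejecting proposals outside $A(s)$ gives the $\pi_s$-reversible kernel
$$P_sf=T(f\mathbf 1_{A(s)})+(1-T\mathbf 1_{A(s)})f\qquad\text{on }A(s).$$
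We write $\mathbb P^s_x$ for the law of this chain $(X_i)_{i\ge0}$ started at $x$, and $\mathbb P^s$ for its stationary law. For $N\ge2$, define
$$\varepsilon_N=\begin{cases}N^{-1/2}&\text{if }\bar\rho^2<1/2,\\[2pt] N^{-(1-\bar\rho^2)}\exp\big(4\sqrt{\log(2/\alpha_0)\log N}\big)&\text{if }\bar\rho^2\ge1/2.\end{cases}$$

**Theorem 1.** *Let $s\ge\bar a$ and let $f:A(s)\to[0,1]$ be measurable. Then*
$$\mathbb E^s\Big|\frac1N\sum_{i=1}^Nf(X_i)-\pi_s(f)\Big|\le C\varepsilon_N,\tag{2.1}$$
*and, for every $\theta\in(0,1-\bar\rho^2)$ and $k\ge1$,*
$$\operatorname{Var}_{\pi_s}(P_s^kf)\le C'k^{-\theta/(1-\theta)}.\tag{2.2}$$
*Here $C$ depends only on $(\alpha_0,\bar\rho)$, and $C'$ only on $(\alpha_0,\bar\rho,\theta)$.*

Assumption 1 is not used in Theorem 1. The theorem thus covers every measurable set of probability at least $\alpha_0$.

### 2.3 Adaptive POP Method

We recall the algorithm of [ADGL17, Section 2.3]. Fix $p\in(0,1)$ and set $\hat a_0=\infty$.

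**Stage $l\ge0$.** From $X_{l,0}\in A(\hat a_l)$, simulate $X_{l,1},\dots,X_{l,N}$ with kernel $P_{\hat a_l}$ and fresh noise. Let $\hat a_{l+1}$ be the $\lceil Np\rceil$-th smallest of their $N$ scores.

**Output.** Stop at the first stage $l=L_N$ with $\hat a_{l+1}\le\bar a$, and return
$$\hat\alpha_N=\frac{p^{L_N}}N\sum_{i=1}^N\mathbf 1_A(X_{L_N,i}).$$
We set $L_N=\infty$ and $\hat\alpha_N=0$ if the algorithm never stops.

We consider two initializations.

**(C)** *Common start.* All chains start at a fixed $x_0\in A$. This is the setting of [ADGL17, Theorem 9].

**(R)** *Recycled start.* We take $X_{0,0}\sim\gamma$ and $X_{l+1,0}=X_{l,I}$, where $I$ is uniform on $\{1\le i\le N:V(X_{l,i})\le\hat a_{l+1}\}$. No point of $A$ needs to be known.

**Theorem 2.** *Suppose Assumption 1 holds. There are $C,\delta>0$, depending only on $(\alpha_0,\bar\rho,p)$, with the following properties.*

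(a) *Under (R), for all $N\ge2$ and $t>0$,*
$$\mathbb P\big(|\hat\alpha_N/\alpha-1|>t\varepsilon_N\big)\le C\,(t^{-1}+N^{-\delta}).$$

(b) *Under (C), for every $x_0\in A$ if $d<\infty$, and for $\gamma$-almost every $x_0\in A$ if $d=\infty$,*
$$\limsup_{N\to\infty}\mathbb P\big(|\hat\alpha_N/\alpha-1|>t\varepsilon_N\big)\le C/t\qquad\text{for all }t>0.$$

*In both cases $\hat\alpha_N\to\alpha$ in probability.*

**Remark 2.1.** The exceptional set in (b) cannot be removed. Take $d=\infty$, a constant parameter $\rho\ne0$ and $x_0=0$. Stage 0 then stays in the $\gamma$-null set $\{\limsup_j j^{-1}\sum_{i\le j}x_i^2<1\}$. Setting $V=\bar a$ on this set preserves the law of $V$ and forces $\hat\alpha_N=1$.

To describe the fluctuations, define $L^*$ by $p^{L^*+1}<\alpha\le p^{L^*}$. The ideal levels are $a_0=\infty$, any $a_l\ge\bar a$ with $F(a_l)=p^l$ for $1\le l\le L^*$, and $a_{L^*+1}=\bar a$. Put
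$$c_k(s,v)=\operatorname{Cov}_{\mathbb P^s}\big(\mathbf 1_{A(v)}(X_0),\mathbf 1_{A(v)}(X_k)\big),\qquad \sigma^2(s,v)=c_0(s,v)+2\sum_{k\ge1}c_k(s,v),$$
$$\sigma_l^2=\frac{F(a_l)^2}{F(a_{l+1})^2}\,\sigma^2(a_l,a_{l+1}).$$

**Assumption 2.** *There are $q>(1+\bar\rho)/(1-\bar\rho)$ and $M<\infty$ such that*
$$\int_{A(s)}(T\mathbf 1_{A(s)})^{-q}\,d\gamma\le M\tag{2.3}$$
*for all $s\ge\bar a$ with $F(s)$ in some neighbourhood of $\{p,\dots,p^{L^*}\}$.*

This holds in particular if the acceptance condition (2.15) of [ADGL17] holds uniformly near the ideal levels.

**Theorem 3.** *Suppose Assumption 1 holds, and that either $\bar\rho<1/\sqrt2$ or Assumption 2 holds. Then the series defining $\sigma_l^2$ converge absolutely and, for the initializations of Theorem 2,*
$$\sqrt N\,(\hat\alpha_N/\alpha-1)\ \Longrightarrow\ \mathcal N\Big(0,\sum_{l=0}^{L^*}\sigma_l^2\Big).$$

By Lemma 7 and the delta method, this is also the limit for the non-adaptive POP estimator with levels $a_l$ and independent stationary chains. The case $\alpha=p^{L^*}$ is included.

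### 2.4 Optimality of the Rates

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Let $d=1$, $\rho=\bar\rho\in[1/\sqrt2,1)$, $0<\alpha_0<p<1/2$ and $\bar a=\Phi^{-1}(\alpha_0)$. Let $\mathcal V$ be the class of scores with atomless law such that $V(x)=x$ for $x\le0$; they all satisfy $\alpha\ge\alpha_0$. In (a) and (b), use either (R), or (C) with $x_0\le\bar a$.*

(a) *For some $c>0$,*
$$\liminf_{N\to\infty}\ \sup_{V\in\mathcal V}\ \mathbb P\big(|\hat\alpha_N-\alpha|\ge N^{-(1-\rho^2)}e^{c\sqrt{\log N}}\big)\ge\tfrac12.$$

(b) *There is a single $V\in\mathcal V$ such that $\limsup_N\mathbb P(|\hat\alpha_N-\alpha|\ge N^{-r})\ge\frac12$ for every $r>1-\rho^2$.*

(c) *Suppose $\rho>1/\sqrt2$, $X_{0,0}\sim\gamma$, and each later chain starts from a sample of lowest score in the previous chain. Then there are $V\in\mathcal V$ with $\alpha<p$ and a sequence $N_j\to\infty$ such that $\mathbb P(\hat\alpha_{N_j}=p)\to1$.*

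Thus the rate $N^{-1/2}$ holds uniformly over $\mathcal V$ for $\rho<1/\sqrt2$, and fails to hold uniformly for $\rho\ge1/\sqrt2$. The restart rule in (c) is the one suggested as simplest in [ADGL17, Remark 2.3].

## 3 Applications

### 3.1 Fractional Volatility

In the fractional SABR model of [ADGL17, Section 3.3], let $V$ be the terminal price and let $\bar a>0$. Assume that the correlation between the two driving Brownian motions lies in $(-1,1)$. Given the motion that drives the volatility, $\log V$ is a nondegenerate Gaussian variable. Hence Assumption 1 holds, and our results apply to the continuous-time model. Among the shaking parameters tested in [ADGL17], the values $0.5$ and $0.7$ fall under Theorem 3. For $0.9$, Theorem 2 gives the rate $N^{-0.19+o(1)}$.

### 3.2 Out-of-the-Money Asian Options

Take a constant $\rho\in(0,1)$, and suppose that $V$ is convex on a measurable linear subspace of full measure. The proposal is the convex combination $\rho x+(1-\rho)\lambda X'$, with $\lambda=\sqrt{(1+\rho)/(1-\rho)}$. For every $s\ge\bar a$, it follows that
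$$T\mathbf 1_{A(s)}\ge\mathbb P(V(\lambda X')\le\bar a)\qquad\text{a.e. on }A(s).$$

Consider the Black–Scholes average $V=\int_0^1S_0e^{\mu t+\sigma W_t}dt$, with $S_0,\sigma,\bar a>0$ and $W$ built from the Haar basis. It is convex on the subspace where the series for $W$ converges uniformly. The probability above is positive because Wiener measure has full support. Given the Brownian bridge, $V$ is strictly increasing in $W_1$, so its law is atomless. Theorem 3 therefore applies for every $\rho\in(0,1)$.

## 4 Conclusion

Under Assumption 1 and the stated initializations, adaptive POP is consistent in any dimension, with a worst-case exponent determined by the shaking parameter. Our constants cover all rare sets and deteriorate as $\alpha_0\to0$, so they do not establish a gain over crude Monte Carlo. At $\bar\rho=1/\sqrt2$ the uniform rate $N^{-1/2}$ fails, but we have not decided whether the central limit theorem holds there for each fixed score.

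## A Proofs

Put $\theta_0=(1-\bar\rho^2)/2$. The symbols $\|\cdot\|_a$ and $\langle\cdot,\cdot\rangle$ refer to $\gamma$. Constants $C,c>0$ may change from line to line. They depend only on $(\alpha_0,\bar\rho,p)$, and on $\theta,q,M$ where these appear.

### A.1 Proof of Theorem 1

We use the hypercontractive inequality and its reverse in their two-function forms.

**Theorem 5** ([Nel73, Bor82]). *Let $d<\infty$ and $\rho_i=\bar\rho$ for all $i$. For bounded measurable $f,g\ge0$,*
$$\langle f,Tg\rangle\le\|f\|_a\|g\|_b\qquad\text{if }a,b>1\text{ and }(a-1)(b-1)\ge\bar\rho^2,\tag{A.1}$$
$$\langle f,Tg\rangle\ge\|f\|_a\|g\|_b\qquad\text{if }0<a,b<1\text{ and }(1-a)(1-b)\ge\bar\rho^2.\tag{A.2}$$

Both inequalities extend to $d=\infty$ by conditioning on finitely many coordinates and passing to the limit. They also extend to $|\rho_i|\le\bar\rho$. Indeed, $T$ is the product of the shaker $T'$ with parameters $\rho_i/\bar\rho$ and the shaker with constant parameter $\bar\rho$. The operator $T'$ is self-adjoint, and by Jensen's inequality it does not increase $\|\cdot\|_a$ for $a>1$ and does not decrease it for $a<1$.

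The Hermite polynomials diagonalize $T$, with eigenvalues in $[-\bar\rho,\bar\rho]\cup\{1\}$. The formula for $P_s$ then shows that its spectrum in $L^2(\pi_s)$ lies in $[-\bar\rho,1]$. Its Dirichlet form is
$$\mathcal E(g)=\pi_s\big(g(g-P_sg)\big)=\frac1{2F(s)}\iint_{A(s)^2}(g(x)-g(y))^2\,\gamma(dx)T(x,dy).$$
Since $1-\lambda^2\ge(1-\bar\rho)(1-\lambda)$ on $[-\bar\rho,1]$,
$$\pi_s(g^2)-\pi_s((P_sg)^2)\ge(1-\bar\rho)\,\mathcal E(g).\tag{A.3}$$
When $s\ge\bar a$ is fixed, we write $P$ and $\pi$ for $P_s$ and $\pi_s$.

**Lemma 1.** *Let $g$ be bounded on $A(s)$, with $\pi$-median $\mu$. The inequality*
$$\pi(|g-\mu|^{2\theta})\le C_\theta\,\mathcal E(g)^\theta\tag{A.4}$$
*holds in each of the following cases:*

(a) *$0<\theta<1-\bar\rho^2$, with $C_\theta=(2/\alpha_0)^{3/(1-\bar\rho^2-\theta)}$;*

(b) *(2.3) holds at $s$ with $q>(1+\bar\rho)/(1-\bar\rho)$, and $\theta=q/(q+1)>1/2$, with $C_\theta$ depending only on $(\alpha_0,\bar\rho,q,M)$.*

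*Proof.* Put $u=F(s)$ and $f=(g-\mu)_+\mathbf 1_{A(s)}$. The negative part is treated in the same way.

(a) Let $\epsilon=1-\bar\rho^2-\theta$ and $\theta'=\epsilon/(1-\theta)$, so that $(1-\theta)(1-\theta')=\bar\rho^2$. By (A.2),
$$2u\,\mathcal E(g)\ge\langle f^2,T\mathbf 1_{A(s)\cap\{g\le\mu\}}\rangle\ge\big(u\,\pi(f^{2\theta})\big)^{1/\theta}(u/2)^{1/\theta'}.$$
Thus $\pi(f^{2\theta})\le(2/u)^{1+\theta/\theta'}\mathcal E(g)^\theta$. As $\theta/\theta'\le1/\epsilon$ and $\epsilon<1$, adding the two parts gives (A.4).

(b) Hölder's inequality, the bound $\mathcal E(f)\le\mathcal E(g)$ and (A.1) give
$$M^{-1/q}\|f\|_{2\theta}^2\le\int f^2\,T\mathbf 1_{A(s)}\,d\gamma=u\,\mathcal E(f)+\langle f,Tf\rangle\le\mathcal E(g)+\|f\|_{1+\bar\rho}^2.$$
We have $2\theta_0<1+\bar\rho<2\theta$. Interpolation and Young's inequality therefore yield
$$\|f\|_{1+\bar\rho}^2\le\tfrac12M^{-1/q}\|f\|_{2\theta}^2+C\|f\|_{2\theta_0}^2.$$
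By (a), the last term is at most $C\mathcal E(g)$. Hence $\|f\|_{2\theta}^2\le C\mathcal E(g)$. □

**Proof of (2.2).** Let $v_k=\operatorname{Var}_\pi(P^kf)$ and $\beta=(1-\theta)/\theta$. The function $g=P^kf$ takes values in $[0,1]$, so $v_k\le\pi(|g-\mu|^{2\theta})$. Then (A.3) and (A.4) give $v_k-v_{k+1}\ge cv_k^{1+\beta}$. By convexity, $v_{k+1}^{-\beta}-v_k^{-\beta}\ge c\beta$ as long as $v_{k+1}>0$. Thus $v_k\le(c\beta k)^{-1/\beta}$. This argument applies to every $\theta\in(0,1)$ for which (A.4) holds.

**Proof of (2.1).** Let $Z$ be the sign of $D=N^{-1}\sum_{i=1}^Nf(X_i)-\pi(f)$, and put
$$g(x)=\frac1N\sum_{i=1}^N\mathbb E^s[Z\mid X_i=x]\in[-1,1].$$
For bounded $h$ we have $\pi(gh)=\mathbb E^s[ZN^{-1}\sum_ih(X_i)]$. Take $h=g-Pg$, and let $\nu$ be the spectral measure of $g$. By the Cauchy–Schwarz inequality,
$$\mathcal E(g)^2\le\frac1{N^2}\int(1-\lambda)^2\sum_{i,j=1}^N\lambda^{|i-j|}\,\nu(d\lambda)\le\frac2N\,\mathcal E(g).$$
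The last step uses that the double sum is at most $N(1+\lambda)/(1-\lambda)$ for $0\le\lambda<1$, and at most $N$ for $\lambda<0$. Hence $\mathcal E(g)\le2/N$. For $0<\theta\le1/2$ with $\theta<1-\bar\rho^2$, we obtain
$$\mathbb E^s|D|=\pi\big((g-\mu)(f-\pi(f))\big)\le2^{1-2\theta}\pi(|g-\mu|^{2\theta})\le2C_\theta N^{-\theta}.$$

If $\bar\rho^2<1/2$, take $\theta=1/2$. Otherwise let $\epsilon=\sqrt{3\log(2/\alpha_0)/\log N}$. If $\epsilon<1-\bar\rho^2$, the choice $\theta=1-\bar\rho^2-\epsilon$ gives $C_\theta N^{-\theta}=N^{-(1-\bar\rho^2)+2\epsilon}\le\varepsilon_N$. If $\epsilon\ge1-\bar\rho^2$, then $\varepsilon_N\ge1$ and (2.1) is trivial. □

### A.2 Forgetting the Starting Point

The level of a stage depends on its starting point. Moreover, in infinite dimension, the law of a chain started from a point may remain singular with respect to $\pi_s$. We therefore test convergence on a large finite family of functionals, simultaneously for all levels in a short interval.

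**Lemma 2.** *For $s\ge\bar a$, measurable $\phi_1,\dots,\phi_K:A(s)\to[0,1]$ and $m\ge1$,*
$$\int\max_{k\le K}|P^m\phi_k-\pi(\phi_k)|\,d\pi\le C\Big(\frac{\log(2K)}m\Big)^{\theta_0}.$$

*Proof.* Add the functions $1-\phi_k$ to the family, so that the absolute value can be dropped. Partition $A(s)$ into sets $U_1,\dots,U_{2K}$ according to the first maximizing index. Put
$$u_{k,t}=P^t\mathbf 1_{U_k},\qquad D_t=\sum_k\pi\big(|u_{k,t}-\pi(U_k)|\big).$$
The sequence $D_t$ is nonincreasing. By reversibility, the integral to be bounded is at most $D_m$.

Since $\sum_ku_{k,t}=1$, the quantity $I_t=\sum_k\pi(u_{k,t}\log u_{k,t})$ lies in $[-\log(2K),0]$. For a probability measure $\nu$ and a bounded $u\ge0$,
$$\nu(u\log u)-\nu(u)\log\nu(u)\ge\nu(u)-\nu(\sqrt u)^2.$$
Indeed, by homogeneity we may take $\nu(u)=1$, and Jensen's inequality then gives $\nu(u\log u)\ge-\log(\nu(\sqrt u)^2)\ge1-\nu(\sqrt u)^2$. Apply this with $\nu=P(x,\cdot)$, integrate in $x$ and use (A.3):
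$$I_t-I_{t+1}\ge(1-\bar\rho)\sum_k\mathcal E(\sqrt{u_{k,t}}).$$
So for some $t<m$, the unit vector field $w=(\sqrt{u_{k,t}})_k$ satisfies $\sum_k\mathcal E(w_k)\le C\log(2K)/m$.

Lemma 1(a) implies $\iint|g(x)-g(y)|^{2\theta_0}\pi(dx)\pi(dy)\le C\mathcal E(g)^{\theta_0}$. Apply this to $g=\sum_k\zeta_kw_k$, with independent standard normal $\zeta_k$, and average over $\zeta$. Jensen's inequality on the right-hand side gives
$$\iint|w(x)-w(y)|^{2\theta_0}\pi(dx)\pi(dy)\le C\Big(\sum_k\mathcal E(w_k)\Big)^{\theta_0}.$$
Finally,
$$\sum_k|u_{k,t}(x)-u_{k,t}(y)|\le2|w(x)-w(y)|\le4|w(x)-w(y)|^{2\theta_0}.$$
Integrating in $x$ and $y$ bounds $D_t$, and hence $D_m$. □

**Lemma 3.** *Let $\bar a\le s\le s'$ and $D\supset A(s')\setminus A(s)$. The total variation distance between the laws of $(X_0,\dots,X_j)$ is*

(a) *at most $\sum_{i<j}P_{s'}^iT\mathbf 1_D(x)$ under $\mathbb P_x^s$ and $\mathbb P_x^{s'}$, for $x\in A(s)$;*

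(b) *at most $(j+1)(F(s')-F(s))/\alpha_0$ under $\mathbb P^s$ and $\mathbb P^{s'}$.*

*Proof.* With common noise, the two chains agree until a proposal of the $s'$-chain falls in $D$. This proves (a). For (b), take $D=A(s')\setminus A(s)$. The initial states can be coupled to agree except with probability $\gamma(D)/F(s')$. Each proposal of the stationary $s'$-chain falls in $D$ with probability at most $\gamma(D)/F(s')$. □

From now on Assumption 1 is in force.

**Lemma 4.** *Let $J=[s_-,s_+]\subset[\bar a,\infty]$ satisfy $F(s_+)-F(s_-)\le2\Delta$. Let $n\ge2$, $1\le m\le n$, and let $\Psi_1,\dots,\Psi_K:E^n\to[0,1]$ be measurable. There is a measurable $b:E\to[0,1]$ with*
$$\int b\,d\gamma\le C\Big(m\Delta+\Big(\frac{\log(Kn)}m\Big)^{\theta_0}+\frac1n\Big)$$
*such that, for all $s\in J$, $x\in A(s)$ and $k\le K$,*
$$\big|\mathbb E_x^s\Psi_k(X_{m+1},\dots,X_{m+n})-\mathbb E^s\Psi_k(X_1,\dots,X_n)\big|\le b(x).$$

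*Proof.* Let $h=n^{-4(1+\bar\rho^2)/(1-\bar\rho^2)}$ and $W=\lceil1/h\rceil$. Choose $s_-=t_0\le\dots\le t_W=s_+$ so that each $D_j=A(t_j)\setminus A(t_{j-1})$ has measure at most $h$. Let $s\in[t_{j-1},t_j]$. We pass from the first expectation to the second in four steps.

**Step 1: rounding the level.** By Lemma 3(a), replacing $s$ by $t_j$ costs at most $e_j(x)$, where $e_j=\mathbf 1_{A(t_j)}\sum_{i<2n}P_{t_j}^iT\mathbf 1_{D_j}$. Each $P_{t_j}$ is a contraction of $L^2(A(t_j),\gamma)$, and (A.1) gives $\|T\mathbf 1_{D_j}\|_2\le\|\mathbf 1_{D_j}\|_{1+\bar\rho^2}$. Thus $e=\max_je_j$ satisfies
$$\|e\|_2^2\le4n^2\sum_j\gamma(D_j)^{2/(1+\bar\rho^2)}\le4n^2h^{(1-\bar\rho^2)/(1+\bar\rho^2)}=4n^{-2}.$$

**Step 2: a common kernel for the first $m$ steps.** Put $\phi_{j,k}(y)=\mathbb E_y^{t_j}\Psi_k(X_1,\dots,X_n)$ on $A(t_j)$, and $\phi_{j,k}=0$ elsewhere. After Step 1, the expectation equals $P_{t_j}^m\phi_{j,k}(x)$. Replacing it by $P_{s_+}^m\phi_{j,k}(x)$ costs at most
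$$e'(x)=\sum_{i<m}P_{s_+}^iT\mathbf 1_{A(s_+)\setminus A(s_-)}(x).$$
By invariance, $\int_{A(s_+)}e'\,d\gamma\le2m\Delta$.

**Step 3: mixing.** Replacing $P_{s_+}^m\phi_{j,k}(x)$ by $\pi_{s_+}(\phi_{j,k})$ costs at most
$$e''(x)=\max_{j,k}\big|P_{s_+}^m\phi_{j,k}(x)-\pi_{s_+}(\phi_{j,k})\big|.$$
Lemma 2, applied to these $KW$ functions, gives $\int_{A(s_+)}e''\,d\gamma\le C(\log(Kn)/m)^{\theta_0}$.

**Step 4: returning to the level $s$.** By Lemma 3(b), $\pi_{s_+}(\phi_{j,k})$ is within $2\Delta/\alpha_0$ of $\pi_{t_j}(\phi_{j,k})=\mathbb E^{t_j}\Psi_k(X_1,\dots,X_n)$. The latter is within $(n+1)h/\alpha_0$ of $\mathbb E^s\Psi_k(X_1,\dots,X_n)$.

It suffices to take $b=1\wedge\big(\mathbf 1_{A(s_+)}(e+e'+e'')+(2\Delta+(n+1)h)/\alpha_0\big)$. □

### A.3 Proof of Theorem 2

Let $n$ be the smallest power of two with $n\ge N$, and put
$$\Delta=n^{-\theta_0/2},\qquad m=\lceil n^{\theta_0/4}\rceil,\qquad\delta=\theta_0^2/8.$$
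Then $m=o(\sqrt N)$ and $m/N\le C\varepsilon_N$. Since $\varepsilon_N\le CN^{-\theta_0}$, we also have $\varepsilon_N/\Delta\le CN^{-\delta}$.

Let $\Lambda$ be the least integer with $p^{\Lambda+1}<\alpha_0/2$. Define the closed intervals
$$J_0=\{\infty\},\qquad J_l=\{s\in[\bar a,\infty]:|F(s)-p^l|\le\Delta\}\quad(l\ge1).$$
By enlarging $C$ in the theorem, we may assume that $\Delta\le\alpha_0/2$. Then $J_{\Lambda+1}=\emptyset$.

Let $\mathcal G_l$ be the history of the algorithm up to and including the choice of $X_{l,0}$. Set
$$\Omega_l=\{L_N\ge l,\ \hat a_j\in J_j\text{ for all }j\le l\}\in\mathcal G_l,\qquad S_N(v)=\sum_{i=1}^N\mathbf 1_{A(v)}(X_i).$$

**Lemma 5.** *For $l\le\Lambda$, there are $\mathcal G_l$-measurable variables $B_l\ge0$ with the following property. On $\Omega_l$, with $s=\hat a_l$ and $x=X_{l,0}$, for all $v\ge\bar a$ and $y\in\mathbb R$,*
$$\mathbb P^s(S_N(v)\ge y+2m)-B_l\le\mathbb P_x^s(S_N(v)\ge y)\le\mathbb P^s(S_N(v)\ge y-2m)+B_l.\tag{A.5}$$
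*Moreover, $\beta_l=\mathbb E[B_l\mathbf 1_{\Omega_l}]$ is at most $CN^{-\delta}$ under (R). Under (C), it tends to zero for the starting points specified in Theorem 2(b).*

*Proof.* Choose a grid of at most $n^2+1$ points in $[\bar a,\infty]$, containing both endpoints, along which the increments of $F$ are at most $n^{-2}$. We define functions $b_l$ by backward induction from $l=\Lambda+1$, with $b_l=0$ whenever $J_l=\emptyset$. If $J_l\ne\emptyset$, apply Lemma 4 to $J_l$ and the functionals
$$\mathbf 1\Big\{\sum_{i\le N'}\mathbf 1_{A(v)}(x_i)\ge k\Big\},\qquad\frac1{N'}\sum_{i\le N'}b_{l+1}(x_i),$$
where $1\le N'\le n$, $0\le k\le n+1$ and $v$ is in the grid. Add $1/(\alpha_0n)$ to the resulting function and truncate at 1 to obtain $b_l$. There are at most $Cn^4$ functionals, so
$$\int b_l\,d\gamma\le Cn^{-\delta}.\tag{A.6}$$
The function $b_l$ depends on $N$ only through $n$.

Shifting time by $m$ changes $S_N(v)$ by at most $m$. The count $S_N(v)$ lies between the counts at the two neighbouring grid points. Under $\mathbb P^s$, those two counts differ with probability at most $1/(\alpha_0n)$. Hence, for all $s\in J_l$ and $x\in A(s)$,
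$$\text{(A.5) holds with $m$ in place of $2m$ and $b_l(x)$ in place of $B_l$.}\tag{A.7}$$

*Initialization (R).* Take $B_l=b_l(X_{l,0})$. By (A.6), $\beta_0\le Cn^{-\delta}$. The next starting point is drawn among at least $Np$ indices. The second family of functionals therefore gives
$$\beta_{l+1}\le\frac1p\,\mathbb E\Big[\frac{\mathbf 1_{\Omega_l}}N\sum_{i=1}^Nb_{l+1}(X_{l,i})\Big]\le\frac1p\Big(\frac mN+\beta_l+\frac1{\alpha_0}\int b_{l+1}\,d\gamma\Big).$$
The bound follows by induction.

*Initialization (C), $d=\infty$.* Take $B_l=b_l(x_0)$. The bounds (A.6) are summable over powers of two, so $b_l(x_0)\to0$ for $\gamma$-almost every $x_0$.

*Initialization (C), $d<\infty$.* The density of $T(x_0,\cdot)$ with respect to $\gamma$ is positive and at most $M_0=(1-\bar\rho^2)^{-d/2}e^{|x_0|^2/2}$. In particular, $\chi=T\mathbf 1_A(x_0)>0$. Let $\tau$ be the time of the first accepted proposal. For every $s\ge\bar a$, we have $\mathbb P_{x_0}^s(\tau>m)\le(1-\chi)^m$, and $X_\tau$ has density at most $M_0/\chi$. On $\{\tau\le m\}$, shifting time by $\tau$ changes $S_N(v)$ by at most $m$. The strong Markov property and (A.7) give (A.5) with
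$$B_l=(1-\chi)^m+\frac{M_0}\chi\int b_l\,d\gamma,$$
which tends to zero. □

Put $u_l=F(\hat a_l)$ and define
$$R_l=\begin{cases}p\,u_l/u_{l+1}&\text{if }l<L_N,\\[2pt] \dfrac{u_l}{N\alpha}\sum_{i=1}^N\mathbf 1_A(X_{l,i})&\text{if }l=L_N,\\[2pt] 1&\text{if }l>L_N.\end{cases}$$
These ratios telescope:
$$u_{l+1}=\frac{p^{l+1}}{R_0\cdots R_l}\quad(l<L_N),\qquad\frac{\hat\alpha_N}\alpha=\prod_{l\le L_N}R_l\quad(L_N<\infty).\tag{A.8}$$
The next lemma describes $R_l$ through a single count, whether or not stage $l$ is the last.

**Lemma 6.** *Suppose stage $l$ is run with level $s$. Let $u=F(s)$ and $z>p$. Put $v_z=\bar a$ if $pu/z\le\alpha$, and otherwise choose $v_z$ with $F(v_z)=pu/z$. Then $r_z:=F(v_z)/u=\pi_s(A(v_z))\ge\alpha_0$, and the chain of stage $l$ satisfies*
$$\{R_l>z\}\subset\{S_N(v_z)\ge Nzr_z\}\subset\{R_l\ge z\}.$$

*Proof.* The first claim follows from $\bar a\le v_z\le s$. For the second, note that $\hat a_{l+1}\le v$ if and only if $S_N(v)\ge Np$. Consequently $R_l\ge pu/\alpha$ if the algorithm stops at stage $l$, and $R_l\le pu/\alpha$ if it continues.

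Suppose $pu/z>\alpha$. Then $Nzr_z=Np$, and the middle event is $\{\hat a_{l+1}\le v_z\}$. On it, either the algorithm stops or $u_{l+1}\le pu/z$, so $R_l\ge z$. Off it, the algorithm continues and $u_{l+1}\ge pu/z$, so $R_l\le z$.

Suppose $pu/z\le\alpha$. Then $Nzr_z=Nz\alpha/u\ge Np$. On the middle event, the algorithm stops and $R_l\ge z$. Off it, either the algorithm stops with $R_l<z$, or it continues with $R_l\le pu/\alpha\le z$. □

**End of the proof.** Let $0<\eta<1-p$. Apply Lemma 6 with $z=1\pm\eta$, then (A.5). Markov's inequality for $|S_N(v_z)/N-r_z|+2m/N$, together with (2.1), gives
$$\mathbb P\big(\Omega_l\cap\{|R_l-1|>\eta\}\big)\le2\beta_l+C\varepsilon_N/\eta.\tag{A.9}$$

Choose $c_1\in(0,1-p)$ so small that the following holds for every $\eta\in(0,1]$: a product of at most $\Lambda+1$ numbers within $c_1\eta$ of 1 is within $\eta$ of 1, and so is its inverse. Let
$$G=\bigcap_{l\le\Lambda}\big(\Omega_l^c\cup\{|R_l-1|\le c_1\Delta\}\big).$$
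By (A.9), $\mathbb P(G^c)\le2\sum_l\beta_l+CN^{-\delta}$.

On $G$, induction with (A.8) shows that $\Omega_l$ occurs whenever $L_N\ge l$. Since $J_{\Lambda+1}=\emptyset$, it follows that $L_N\le\Lambda$ and $|\hat\alpha_N/\alpha-1|\le\Delta$ on $G$. Thus, on $G$, a relative error larger than $t\varepsilon_N$ requires $t\varepsilon_N\le1$ and $|R_l-1|>c_1t\varepsilon_N$ for some $l\le L_N$. A second use of (A.9) gives
$$\mathbb P\big(|\hat\alpha_N/\alpha-1|>t\varepsilon_N\big)\le4\sum_{l\le\Lambda}\beta_l+CN^{-\delta}+C/t.$$
Both parts of Theorem 2 now follow from Lemma 5. □

### A.4 Proof of Theorem 3

Under either hypothesis, Lemma 1 gives (A.4) with some $\theta>1/2$, uniformly for $s\in J_0\cup\dots\cup J_{L^*}$ and $N$ large. For $s=\infty$, this uses that the integral in (2.3) equals 1. Put $\kappa=\theta/(1-\theta)>1$.

For $f=\mathbf 1_{A(v)}-\pi_s(A(v))$, we have $c_k(s,v)=\pi_s(P_s^{\lfloor k/2\rfloor}f\cdot P_s^{\lceil k/2\rceil}f)$. The proof of (2.2) therefore yields, uniformly in these $s$ and in $v$,
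$$|c_k(s,v)|\le C(1+k)^{-\kappa}.\tag{A.10}$$
In particular, the variance series converge absolutely.

**Lemma 7.** *Let $l\le L^*$, $s_N\in J_l$, and $v_N\ge\bar a$ with $F(v_N)\to F(a_{l+1})$. Under $\mathbb P^{s_N}$,*
$$N^{-1/2}\big(S_N(v_N)-N\pi_{s_N}(A(v_N))\big)\Longrightarrow\mathcal N\big(0,\sigma^2(a_l,a_{l+1})\big).$$

*Proof.* Write $P,\pi,f,c_k$ for the objects associated with $(s_N,v_N)$. By Lemma 3(b), $c_k\to c_k(a_l,a_{l+1})$ for each $k$. Fix an integer $K\ge1$ and put $h=\sum_{k<K}P^kf$, so that $|h|\le K$. Then
$$\sum_{i=1}^Nf(X_i)=\sum_{i=1}^N\big(h(X_i)-Ph(X_{i-1})\big)+Ph(X_0)-Ph(X_N)+\sum_{i=1}^NP^Kf(X_i).$$
By (A.10), the last sum has second moment $\sum_{i,j}c_{2K+|i-j|}\le CNK^{1-\kappa}$.

The first sum on the right is a martingale with increments bounded by $2K$. Its conditional variances are $w(X_{i-1})$, where $w=P(h^2)-(Ph)^2\in[0,K^2]$. By (2.1), their average differs from $\pi(w)$ by $o(1)$ in $L^1$. Moreover,
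$$\pi(w)=\sum_{j,k<K}(c_{j+k}-c_{j+k+2})=\sum_{j<K}(c_j+c_{j+1}-c_{j+K}-c_{j+K+1})$$
converges to a limit $\Sigma_K$ as $N\to\infty$.

For a martingale array with uniformly bounded increments, convergence in probability of the averaged conditional variances to a constant $\Sigma_K$ implies that the sum divided by $\sqrt N$ converges to $\mathcal N(0,\Sigma_K)$ [HH80, Corollary 3.1]. By (A.10), $\Sigma_K\to\sigma^2(a_l,a_{l+1})$ as $K\to\infty$. Since $K^{1-\kappa}\to0$, letting first $N$ and then $K$ tend to infinity proves the lemma. □

Put $\xi_l=\sqrt N(R_l-1)$ and let $Y_l\sim\mathcal N(0,\sigma_l^2)$, for $l\le L^*$. Fix $y\ne0$ and take $z=1+y/\sqrt N$ in Lemma 6. Uniformly in $s\in J_l$,
$$F(v_z)\to\max(p^{l+1},\alpha)=F(a_{l+1}).$$
Lemma 7 holds along every sequence $s_N\in J_l$, and $m=o(\sqrt N)$. Hence, uniformly in $s\in J_l$,
$$\mathbb P^s\big(S_N(v_z)\ge Nzr_z\pm2m\big)\to\mathbb P(Y_l\ge y).$$
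By (A.5) and Lemma 6, on $\Omega_l$ we have
$$\mathbb P(\xi_l>y\mid\mathcal G_l)-B_l-o(1)\le\mathbb P(Y_l\ge y)\le\mathbb P(\xi_l\ge y\mid\mathcal G_l)+B_l+o(1),$$
with deterministic $o(1)$ terms. As $\beta_l\to0$, it follows that for every real $t$,
$$\mathbb E\Big[\mathbf 1_{\Omega_l}\,\big|\mathbb E[e^{\mathrm it\xi_l}\mid\mathcal G_l]-e^{-t^2\sigma_l^2/2}\big|\Big]\to0.\tag{A.11}$$

We can remove the indicator in (A.11), using $\mathbb P(G)\to1$. Suppose first that $p^l>\alpha$. Stopping before stage $l$ gives $\hat\alpha_N\ge p^l$, which is impossible on $G$ for large $N$. So $\mathbb P(\Omega_l)\to1$. If instead $p^l=\alpha$, then $\sigma_l=0$, and $\xi_l=0$ on $G\setminus\Omega_l$.

The variables $\xi_0,\dots,\xi_{l-1}$ are $\mathcal G_l$-measurable. Successive conditioning shows that $(\xi_0,\dots,\xi_{L^*})$ converges to a vector of independent centred normal variables with variances $\sigma_l^2$. For large $N$ the interval $J_{L^*+1}$ is empty, so $L_N\le L^*$ on $G$. There, (A.8) reads $\hat\alpha_N/\alpha=\prod_{l\le L^*}(1+\xi_l/\sqrt N)$. Expanding the product proves Theorem 3. □

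### A.5 Proof of Theorem 4

Choose $\bar a<s'<\Phi^{-1}(p)<s''<0$ and $y_0\ge2$ with $\Phi(s')+\Phi(-y_0)<p$. For a Borel set $H\subset[y_0,\infty)$ and a measurable sign $\omega:H\to\{-1,1\}$, define
$$V_\omega(x)=x\quad(x\notin H),\qquad V_\omega(x)=\bar a+\omega(x)(s'-\bar a)e^{-x}\quad(x\in H).$$
This score belongs to $\mathcal V$. For $v\ge s'$, its level set is $(-\infty,v]\cup H$, whatever $\omega$ is.

**Step 1: two scores that the algorithm cannot distinguish.** Suppose that $s''\le b<y$, that $H\cap(b,y)=\emptyset$, and that
$$y-\rho b\ge\sqrt{2(1-\rho^2)\log N}.$$
Let $H^*\subset H\cap[y,\infty)$ satisfy $\gamma(H^*)\le\alpha_0$. Consider two signs that agree off $H^*$ and equal $+1$ and $-1$ respectively on $H^*$. Their rare event probabilities satisfy $\alpha^--\alpha^+=\gamma(H^*)$. We claim that, uniformly as $N,y\to\infty$,
$$\mathbb P\big(|\hat\alpha_N^+-\alpha^+|\ge\tfrac12\gamma(H^*)\big)+\mathbb P\big(|\hat\alpha_N^--\alpha^-|\ge\tfrac12\gamma(H^*)\big)\ge1-o(1).\tag{A.12}$$

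Run both algorithms with the same randomness. Stage 0 is a Gaussian autoregression that does not depend on the score. By its law of large numbers, with probability $1-o(1)$, fewer than $Np$ samples lie in $(-\infty,s']\cup[y_0,\infty)$ and at least $Np$ lie in $(-\infty,s'']$. Both runs then have the same level $\hat a_1\in(s',s'']$ and the same point $X_{1,0}$. Under (C), this point is at most $b$. Under (R), the same holds outside a further event of probability at most $\Phi(-y)/p$.

All later level sets lie in $(-\infty,b]\cup[y,\infty)$. Until a proposal falls in $[y,\infty)$, the two runs agree and stay in $(-\infty,b]$. The probability of such a proposal during stages $1,\dots,\Lambda$ is at most $\Lambda N\Phi(-\sqrt{2\log N})=o(1)$. In its absence, either the outputs agree, or both are at most $p^{\Lambda+1}<\alpha_0/2$. In each case, at least one error is at least $\gamma(H^*)/2$. This proves (A.12).

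**Step 2: proof of (a).** Take $b=s''$, $y=\sqrt{2(1-\rho^2)\log N}+\rho s''$ and $H=H^*=[y,\infty)$. Then
$$\log\gamma(H^*)=-(1-\rho^2)\log N+\rho|s''|\sqrt{2(1-\rho^2)\log N}+O(\log\log N),$$
and (a) follows from (A.12).

**Step 3: proof of (b).** Let $y_{j+1}=y_j^2$, $H_j=[y_j,y_j+1]$ and $H=\bigcup_{j\ge0}H_j$. For large $j$, apply Step 1 with $b=y_{j-1}+1$, $y=y_j$, $H^*=H_j$ and
$$N_j=\Big\lfloor\exp\Big(\frac{(y_j-\rho b)^2}{2(1-\rho^2)}\Big)\Big\rfloor.$$
Since $b=o(y_j)$, we have $\gamma(H_j)=N_j^{-(1-\rho^2)+o(1)}$.

Give the intervals $H_j$ independent fair signs. Let $Q_j(\omega)$ be the probability, for the score $V_\omega$, that $|\hat\alpha_{N_j}-\alpha|\ge\gamma(H_j)/2$. By (A.12), the mean of $Q_j$ over $\omega$ is at least $\frac12-o(1)$. By the reverse Fatou lemma, some $\omega$ satisfies $\limsup_jQ_j(\omega)\ge\frac12$. This proves (b).

**Step 4: proof of (c).** Keep the set $H$ of Step 3. Put $V(x)=\bar a-x^2$ on $H$ and $V(x)=x$ elsewhere. Then $\alpha=\alpha_0+\gamma(H)<p$. Choose $1<\lambda<\rho^2/(1-\rho^2)$ and let $N_j=\lceil e^{\lambda y_j^2/2}\rceil$.

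The number of visits of stage 0 to $H_j$ has mean $N_j\gamma(H_j)\to\infty$. Since $T$ has norm $\rho$ on centred functions, its variance is at most $(1+\rho)/(1-\rho)$ times its mean. So $H_j$ is visited with probability tending to one. By a union bound, with probability tending to one, all samples also satisfy $|X_{0,i}|\le2\sqrt\lambda\,y_j$. For large $j$, the sample of lowest score then lies in $H_j$. As in Step 1, $\hat a_1\in(s',s'']$ with probability tending to one.

To leave $H_j$, the chain of stage 1 needs a proposal in $(-\infty,y_{j-1}+1]\cup[y_{j+1},\infty)$. At each step, this has probability at most
$$\exp\Big(-(1+o(1))\frac{\rho^2y_j^2}{2(1-\rho^2)}\Big)=o(1/N_j).$$
Hence, with probability tending to one, the whole chain stays in $H_j\subset A$ and the algorithm returns $\hat\alpha_{N_j}=p$. □
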